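\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title[Damped Carleman-Fourier Linearization]{Damped Carleman-Fourier Linearization of Real Dynamical Systems: Long-Time Convergence and Optimal Truncation Order}
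\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The triangular finite sections of Carleman-Fourier linearization can diverge after a short time, even along a trajectory that converges to a stable equilibrium. For real analytic periodic vector fields, we replace them by an explicit combination of diagonally damped Fourier sections. Suppose that a trajectory stays in a fixed complex strip under every complex forcing of relative size $\delta$. In fixed dimension, truncation order $O(\delta^{-1}\ln\frac{1+T}{\delta\eps})$ then gives accuracy $\eps$ on $[0,T]$, with no smallness condition on the nonlinearity. In particular, on any compact subset of the union of the basins of hyperbolic sinks, one linear system is exponentially accurate for an exponentially long time. For two Kuramoto oscillators with an unrestricted frequency input, small $\delta$ and long horizons, we prove that this order is optimal up to an absolute constant among all Fourier liftings. If a hyperbolic sink has a dense basin, the convergence is exponential uniformly for all $t\ge0$ on compact subsets of that basin. This applies to the attractive all-to-all Kuramoto model with nearly equal frequencies. With a logarithmic loss in the rate, the long-time bound extends to bounded, exponentially stable trajectories of non-periodic analytic systems.
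\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A linear model of a nonlinear system is most useful when it can be written down from the vector field, serves many initial states at once, and stays accurate for a long time. Carleman linearization has the first property, which explains its use in control, reachability analysis and quantum algorithms. The other two properties are much harder to obtain.

The known error bounds for its finite sections require either a short horizon or a nonlinearity that is small compared with the linear part at one expansion point \cite{Amini,Boreale,Forets,Liu}. Jennings et al.\ \cite{Jennings} ask when truncation order $O(\ln(T/\eps))$ gives accuracy $\eps$ up to time $T$. They prove this for stable, conservative and nonresonant systems, in each case under a smallness condition. One can move the expansion point \cite{Wang}, or resum the divergent expansion, as is done for logistic and reaction-diffusion models in \cite{Zhu}. Exact linearizing coordinates exist on the whole basin of a hyperbolic sink \cite{Lan}, but they are built from the flow and belong to a single basin.

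For periodic vector fields, Chen, Motee and Sun \cite{CMS} introduced Carleman-Fourier linearization in order to reach larger regions and longer horizons; see also \cite{Katz,MS}. They use complex exponentials in place of monomials and obtain a block triangular state matrix. Its finite sections converge exponentially on an explicit bounded time range. Convergence for all time is proved in \cite{CMS} under conditions which include that the mean of each component of the field has positive imaginary part. No real system satisfies this. The restriction is not an artifact of the proof: in Section \ref{subsec:compare} we see that these sections diverge on stable trajectories of two coupled oscillators.

We address the long-time problem for the real dynamical system
\begin{equation}\label{system}
\dot x=g(t,x)=\sum_{\alpha\in\Z^d}g_\alpha(t)\,e^{i\alpha\cdot x},\qquad x(0)=x_0\in\R^d,
\end{equation}
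which we also view on the torus $\T^d=\R^d/2\pi\Z^d$. We write $|\cdot|$ for the Euclidean norm and $\Im z$ for the vector of imaginary parts of $z\in\C^d$.

\begin{assumption}\label{assump}
The coefficients $g_\alpha(t)\in\C^d$ are measurable, $g_{-\alpha}=\overline{g_\alpha}$, the mean $g_0$ is locally bounded, and there are $M>0$ and $0<\rho\le1$ such that
\begin{equation}\label{decay}
\sup_{t\ge0}\sum_{\alpha\in\Z^d}|\alpha|\,|g_\alpha(t)|\,e^{\rho|\alpha|}\le M.
\end{equation}
\end{assumption}

This is the exponential decay assumed for real systems in \cite{CMS,MS}, except that it puts no bound on the size of $g_0$. It makes $g(t,\cdot)$ holomorphic and $M$-Lipschitz on the strip $|\Im z|<\rho$. Our two examples are the Kuramoto model
\begin{equation}\label{kuramoto}
\dot\theta_p=\omega_p(t)+\frac Kn\sum_{q=1}^n\sin(\theta_q-\theta_p),\qquad 1\le p\le n,
\end{equation}
and its two-oscillator case in the normalization of \cite{CMS},
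\begin{equation}\label{adler}
\dot\theta=\omega(t)-\sin2\theta .
\end{equation}

The truncation order that a trajectory needs will be expressed through the following property.

\begin{definition}\label{def:robust}
Let $0<\delta\le\rho/2$. A real solution $x$ is \emph{$\delta$-robust} on $[s,t]$ if, for every measurable $h:[s,t]\to\C^d$ with $|h|\le M\delta$, the solution of
\begin{equation}\label{forced}
\dot z=g(\cdot,z)+h,\qquad z(s)=x(s),
\end{equation}
exists and satisfies $|\Im z|<\rho/2$ on $[s,t]$.
\end{definition}

Every trajectory is $\frac\rho4e^{-MT}$-robust on $[0,T]$. For a trajectory that converges to a hyperbolic sink, that is, to an equilibrium whose Jacobian has all eigenvalues in the open left half-plane, $\delta$ can be chosen independently of $T$.

Our linear model keeps the modes $|\alpha|\le N$, adds the diagonal damping $-\nu|\alpha|^2$, and combines several values of $\nu$ with fixed weights. Its outputs $y_{j,N}$ satisfy
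\begin{equation}\label{introbound}
\max_{1\le j\le d}\ \sup_{0\le t\le T}\big|y_{j,N}(t)-e^{ix_j(t)}\big|\le27(2N+1)^{1+d/2}(1+MT)\,e^{-c_0\delta N}
\end{equation}
for every trajectory that is $\delta$-robust on $[0,T]$, whenever the right-hand side is at most one. Here $c_0>0$ is an absolute constant. For fixed $\delta$ the horizon enters only through a linear factor.

\medskip
\noindent{\bf Main contributions.}
\begin{itemize}
\item[(i)] We prove \eqref{introbound} in Theorem \ref{thm:main}. For a time-independent field, it follows that order $O(\ln\frac{2+T}\eps)$ suffices on every compact subset of the union of the basins of hyperbolic sinks. One linear system serves all these basins, and its construction does not use the location of any equilibrium. On compact subsets of the basin of a hyperbolic attracting periodic orbit, order $O((1+T)\ln\frac{2+T}\eps)$ suffices. We know of no earlier logarithmic bound for an explicit Carleman-type system on whole basins without a smallness condition.

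\item[(ii)] If a hyperbolic sink has a dense basin, then the error is at most $Ce^{-cN}$ for all $t\ge0$ on compact subsets of the basin, also under a small additive input (Theorem \ref{thm:entire}). This gives exponential convergence over the entire time range for the phase differences in \eqref{kuramoto}, when $K>0$ and the frequencies are nearly equal.

\item[(iii)] The order in (i) cannot be improved in general. Consider \eqref{adler} with inputs of unrestricted amplitude, small $\delta$ and a long horizon. Every linear model in which $\omega$ acts through harmonics of order at most $N$ needs $N\ge c\,\delta^{-1}\ln(T/\eps)$ to follow all $\delta$-robust trajectories, whatever its dimension and its other coefficients (Theorem \ref{thm:lower} and Corollary \ref{cor:sharp}).

\item[(iv)] For bounded, uniformly exponentially stable trajectories of non-periodic analytic fields, including polynomial fields, the same construction applied after a cutoff has error $C(1+T)e^{-cN/\ln^2(N+2)}$, as long as this quantity is at most one (Theorem \ref{thm:nonperiodic}).
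\end{itemize}

The model has up to $m(2N+1)^d$ variables, where $m=O(N)$ is the number of damping values. For fixed $d$, its size on the basins of sinks is polylogarithmic in $T/\eps$. The size grows exponentially with $d$, and we make no claim about quantum speedups. The numerical constants have not been optimized.

Several ingredients are classical. The damped equations are the Fourier moment equations of a diffusion \cite{Risken}. Artificial viscosity is used to stabilize spectral methods \cite{Tadmor} and to regularize Koopman generators \cite{Giannakis}, and truncated Kolmogorov equations at fixed noise are studied in \cite{Bravyi1}. Richardson extrapolation to zero noise is familiar from quantum error mitigation \cite{Temme}. It is applied to differential equations in \cite[Section 8]{Bravyi2} for linear drifts and polynomial observables, where it is exact. We show that for nonlinear drifts, at damping of size $M\delta/N$, the truncation error and the extrapolation error are both exponentially small in $\delta N$ and both accumulate at most linearly in time.

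\medskip
\noindent{\bf Organization.} Section \ref{sec:scheme} defines the linear model. Section \ref{sec:convergence} states the convergence results, and Section \ref{sec:lower} states the lower bound. Section \ref{sec:nonperiodic} treats non-periodic fields. Section \ref{sec:demo} applies the results to \eqref{kuramoto} and \eqref{adler}. The proofs are in Section \ref{sec:proofs}.

\section{Carleman-Fourier Linearization with Damping}\label{sec:scheme}

In this section we define the damped finite sections and their output. Along a solution of \eqref{system}, the exponentials $w_\alpha=e^{i\alpha\cdot x}$ satisfy
\[
\dot w_\alpha=\sum_{\beta\in\Z^d}i\alpha\cdot g_{\beta-\alpha}(t)\,w_\beta,\qquad\alpha\in\Z^d .
\]
This system is not triangular. In \cite{CMS,MS}, a triangular form is obtained by treating $x$ and $-x$ as separate variables. We keep the two-sided system, because it is close to skew-Hermitian when $g$ is real.

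Let $\Lambda_N=\{\alpha\in\Z^d:|\alpha|\le N\}$, and set
\[
B_N(t)=\big[i\alpha\cdot g_{\beta-\alpha}(t)\big]_{\alpha,\beta\in\Lambda_N},\qquad L_N={\rm diag}\big(|\alpha|^2\big)_{\alpha\in\Lambda_N}.
\]
The {\bf damped finite section} of order $N$ with damping $\nu>0$ is
\begin{equation}\label{section}
\dot v^{\nu}=\big(B_N(t)-\nu L_N\big)v^{\nu},\qquad v^{\nu}_\alpha(0)=e^{i\alpha\cdot x_0},\quad\alpha\in\Lambda_N .
\end{equation}
Damping introduces a bias, which we cancel by combining $m$ sections. For $1\le l\le m$, put
\begin{equation}\label{weights}
\nu_l=\Big(1+\frac lm\Big)\nu,\qquad
c_l=\prod_{k\ne l}\frac{\nu_k}{\nu_k-\nu_l}=(-1)^{l-1}\frac l{m+l}\binom{2m}m\binom ml .
\end{equation}
These are the Lagrange weights for evaluation at zero. Thus $\sum_lc_l\,p(\nu_l)=p(0)$ for every polynomial $p$ of degree less than $m$. The explicit formula gives
\begin{equation}\label{weightsum}
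\sum_{l=1}^m|c_l|\le\tfrac12\,8^m .
\end{equation}
The {\bf damped Carleman-Fourier linearization} with parameters $(N,\nu,m)$ is the direct sum of the sections with dampings $\nu_1,\dots,\nu_m$, together with the outputs
\begin{equation}\label{output}
y_{j,N}(t)=\sum_{l=1}^mc_l\,v^{\nu_l}_{e_j}(t),\qquad1\le j\le d,
\end{equation}
where $e_1,\dots,e_d$ are the standard basis vectors.

The state matrix is an affine function of the Fourier coefficients of $g$. It is therefore constant for a time-independent field, and a control-affine system yields a bilinear model. It is sparse when $g$ is a trigonometric polynomial. If $|y_{j,N}-e^{ix_j}|\le\eps<1$ on $[0,T]$, then the continuous argument of $y_{j,N}$ that starts at $x_j(0)$ differs from $x_j$ by at most $\arcsin\eps$. So it suffices to estimate
\[
{\rm err}_N(t)=\max_{1\le j\le d}\big|y_{j,N}(t)-e^{ix_j(t)}\big| .
\]

\section{Convergence of the Damped Finite-Section Approximations}\label{sec:convergence}

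In this section we first bound the error on an arbitrary finite time range. We then give a condition under which the dependence on the horizon disappears.

\subsection{Exponential convergence over long time ranges}

\begin{theorem}\label{thm:main}
Let $g$ satisfy Assumption \ref{assump}, let $0<\delta\le\rho/2$, and put $c_0=1/40000$. For $N\ge1$, choose
\begin{equation}\label{parameters}
\nu=\frac{10M\delta}N,\qquad m=\lceil c_0\delta N\rceil .
\end{equation}
Let $T>0$, and suppose that
\begin{equation}\label{mainbound}
\mathcal E_N(T):=27(2N+1)^{1+d/2}(1+MT)\,e^{-c_0\delta N}\le1 .
\end{equation}
Then every solution of \eqref{system} that is $\delta$-robust on $[0,T]$ satisfies
\[
\sup_{0\le t\le T}{\rm err}_N(t)\le\mathcal E_N(T).
\]
\end{theorem}

The proof is in Section \ref{pf:main}. Since $(2N+1)^{1+d/2}e^{-c_0\delta N/2}$ is at most a constant depending on $d$ times $\delta^{-1-d/2}$, the error is at most $\eps\in(0,1/2]$ as soon as
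\begin{equation}\label{order}
N\ge\frac{C_d}\delta\,\ln\frac{1+MT}{\delta\eps},
\end{equation}
where $C_d$ depends only on $d$.

To apply the theorem, one needs a value of $\delta$. Let $\Phi(t,s)$ be the transition matrix of the variational equation $\dot\xi=\partial_xg(t,x(t))\xi$, and write $\lambda_+=\max(\lambda,0)$.

\begin{proposition}\label{prop:robust}
Let $g$ satisfy Assumption \ref{assump}.
\begin{itemize}
\item[(i)] Suppose that $\|\Phi(t,s)\|\le C_0e^{\lambda(t-s)}$ for $0\le s\le t\le T$, where $C_0\ge1$ and $0<|\lambda|\le M$. Then $x$ is $\delta$-robust on $[0,T]$ with
\[
\delta=\frac\rho4\Big(\frac\lambda{C_0M}\Big)^2e^{-\lambda_+T}.
\]
The hypothesis always holds with $C_0=1$ and $\lambda=M$.
\item[(ii)] Let $g$ be time-independent, and let $\mathcal K\subset\T^d$ be a compact subset of the union of the basins of its hyperbolic sinks. There is $\delta>0$ such that all trajectories starting in $\mathcal K$ are $\delta$-robust on $[0,T]$ for every $T$.
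\item[(iii)] Let $g$ be time-independent, and let $\mathcal K$ be a compact subset of the basin of a hyperbolic attracting periodic orbit in $\T^d$. There is $c>0$ such that all trajectories starting in $\mathcal K$ are $\frac c{1+T}$-robust on $[0,T]$ for every $T$.
\end{itemize}
\end{proposition}

The proof is in Section \ref{pf:robust}. Substituting these values into \eqref{order} gives the following orders.

\begin{corollary}\label{cor:orders}
Accuracy $\eps\in(0,1/2]$ on $[0,T]$ is attained with
\begin{itemize}
\item[(a)] $N=O\big(\ln\frac{2+T}\eps\big)$ in case {\rm(ii)}, and in case {\rm(i)} with $\lambda<0$;
\item[(b)] $N=O\big((1+T)\ln\frac{2+T}\eps\big)$ in case {\rm(iii)};
\item[(c)] $N=O\big(e^{\lambda T}(T+\ln\frac1\eps)\big)$ in case {\rm(i)} with $\lambda>0$.
\end{itemize}
The implied constants do not depend on $T$ or $\eps$. In {\rm(a)}, the linear model has dimension $O(\ln^{d+1}\frac{2+T}\eps)$.
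\end{corollary}

The exponent $\lambda$ belongs to the trajectory being approximated. Repellers, separatrices or chaotic sets elsewhere in the torus affect the bound only through $M$ and $\rho$.

\subsection{Exponential convergence over the entire time range}

The factor $1+MT$ in \eqref{mainbound} accounts in part for rare escapes of an auxiliary diffusion from a neighborhood of the trajectory. When one sink attracts a dense set, the diffusion returns much faster than it escapes, and the factor can be removed.

\begin{theorem}\label{thm:entire}
Let $g^0$ be a time-independent field satisfying Assumption \ref{assump}. Suppose that it has a hyperbolic sink $x^*$ whose basin is dense in $\T^d$, and let $\mathcal K$ be a compact subset of that basin. Then there are $\eps_0,c,C>0$ with the following property. Let
\[
g(t,x)=g^0(x)+\omega(t),
\]
where $\omega$ is real and measurable with $\sup_t|\omega(t)|\le\eps_0$. For $N\ge C$, choose $\nu=80dM/(\rho N)$ and $m=\lceil cN\rceil$. Then
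\[
\sup_{t\ge0}{\rm err}_N(t)\le Ce^{-cN}\qquad\text{for all }x_0\in\mathcal K .
\]
\end{theorem}

The proof is in Section \ref{pf:entire}.

\section{Optimality of the Truncation Order}\label{sec:lower}

In this section we show that no other damping, closure or linear output can improve on \eqref{order} in general. We use \eqref{adler} with $\theta(0)=0$. It satisfies Assumption \ref{assump} with $\rho=1$ and $M=15$ for every locally bounded input $\omega$, and robustness refers to these constants.

In a model built from the harmonics $e^{ik\theta}$, the input multiplies the $k$-th harmonic by $ik\omega(t)$. We retain only this feature.

\begin{definition}
A \emph{Fourier lifting of order $N$} for \eqref{adler} is a linear system
\begin{equation}\label{lifting}
\dot v=\big(A(t)+i\omega(t)D\big)v,\qquad v(0)=v_0,\qquad y=\ell^Tv,
\end{equation}
of any finite dimension, where $D$ is a diagonal matrix with integer entries in $[-N,N]$. The locally integrable matrix $A(t)$ and the vectors $v_0,\ell$ are arbitrary. None of $A,D,v_0,\ell$ may depend on $\omega$.
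\end{definition}

This class contains the triangular finite sections of \cite{CMS,MS}, the undamped Galerkin sections, and the model \eqref{section}--\eqref{output}. It is closed under direct sums and under any reweighting of the initial state or the output.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le10^{-5}$, $0<\eps\le1/4$ and $T\ge4\ln\frac1{\delta\eps}$. Suppose that a Fourier lifting of order $N$ satisfies $|y(T)-e^{i\theta(T)}|\le\eps$ for every real piecewise constant input, of any amplitude, whose trajectory is $\delta$-robust on $[0,T]$. Then
\[
N\ge\frac{10^{-5}}\delta\,\ln\frac T{72\,\eps\ln(1/\delta)} .
\]
\end{theorem}

The proof is in Section \ref{pf:lower}. If also $T/\eps\ge1/\delta$, then the logarithm in Theorem \ref{thm:lower} is at least $\frac13\ln(T/\eps)$, and the logarithm in \eqref{order} is at most $3\ln(T/\eps)$. Hence the two bounds match in all three parameters.

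\begin{corollary}\label{cor:sharp}
Let $\delta,\eps,T$ be as in Theorem \ref{thm:lower}, with $T/\eps\ge1/\delta$. Let $N^*$ be the least order of a Fourier lifting whose error on $[0,T]$ is at most $\eps$ for every locally bounded input with a $\delta$-robust trajectory. There are absolute constants $c,C>0$ such that
\[
\frac c\delta\ln\frac T\eps\le N^*\le\frac C\delta\ln\frac T\eps .
\]
The damped Carleman-Fourier linearization attains the upper bound.
\end{corollary}

In particular, the dependence on $T$ in Theorem \ref{thm:main} cannot be removed without further hypotheses. The corollary concerns the truncation order; it does not assert that the dimension of our model is minimal.

\section{Dynamical Systems with Non-Periodic Vector Fields}\label{sec:nonperiodic}

In this section we consider $\dot x=F(t,x)$ on a compact set $\mathcal X\subset\R^d$. After rescaling, we may take $\mathcal X\subset[-1,1]^d$. We assume that, for some $0<r\le1$, the field $F(t,z)$ is measurable in $t$, holomorphic in $z$ and uniformly bounded on
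\[
[0,\infty)\times\{z\in\C^d:\dist(z,\mathcal X)<r\},
\]
and that it is real for real $z$. Real polynomial fields with bounded measurable coefficients qualify. Complex systems are included by separating real and imaginary parts.

\begin{theorem}\label{thm:nonperiodic}
Let $F$ be as above, and let $C_0\ge1$ and $\mu>0$. There are a smooth cutoff $\chi$ supported in $(-\pi,\pi)^d$, depending only on $\mathcal X$ and $r$, and constants $M,\delta_1,c,C>0$ with the following property. Let $g$ be the periodic extension of $\chi F$, and choose $\nu,m$ by \eqref{parameters} with $\delta=\delta_1/\ln^2(N+2)$. Suppose that a solution of $\dot x=F(t,x)$ stays in $\mathcal X$ on $[0,T]$ and satisfies $\|\Phi(t,s)\|\le C_0e^{-\mu(t-s)}$ for $0\le s\le t\le T$. Then
\[
\sup_{0\le t\le T}{\rm err}_N(t)\le C(1+T)\exp\Big(-\frac{cN}{\ln^2(N+2)}\Big)
\]
whenever the right-hand side is at most one.
\end{theorem}

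The proof is in Section \ref{pf:nonperiodic}. With $L=\ln\frac{2+T}\eps$, order $O(L\ln^2(L+2))$ thus gives accuracy $\eps\le1/2$, however strong the nonlinearity is. The strength of the nonlinearity affects only the constants.

\section{Demonstrations}\label{sec:demo}

In this section we apply the results to our two examples. The comparisons are analytic and do not rely on simulations.

\subsection{Comparing damped and triangular finite sections}\label{subsec:compare}

Take \eqref{adler} with $\omega=0$ and initial phase $\theta_0\notin\frac\pi2\Z$. Then $\tan\theta(t)=e^{-2t}\tan\theta_0$, so the solution converges exponentially to one of the two sinks $0,\pi\in\T$.

In the triangular linearization of \cite[Section 4]{CMS}, the only nonzero blocks link degree $k$ to degree $k+2$. The first entry of its finite section of order $N$ is therefore the Taylor polynomial in $t$ of $e^{i\theta(t)}$, of degree $\lfloor(N-1)/2\rfloor$. The function
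\[
e^{2i\theta(t)}=\frac{1+ie^{-2t}\tan\theta_0}{1-ie^{-2t}\tan\theta_0}
\]
has a pole at one of the points $t=\frac12\ln|\tan\theta_0|\pm\frac{i\pi}4$. Consequently, these finite sections diverge as $N\to\infty$ at every time
\[
t>\tfrac12\big(\ln^2|\tan\theta_0|+\pi^2/4\big)^{1/2}.
\]
For $\theta_0=\pi/4$, this is every $t>\pi/4$.

Now fix $u\in(0,1)$. By Theorem \ref{thm:main} and Proposition \ref{prop:robust}(ii), there is $c>0$ such that, for large $N$, the damped linearization satisfies
\[
{\rm err}_N(t)\le e^{-cN}\qquad\text{for all }0\le t\le e^{cN}\text{ and all }\theta_0\text{ with }|\cos\theta_0|\ge u .
\]
One constant matrix, with at most three nonzero entries in each row, serves both basins.

\subsection{Linearization of the Kuramoto model}

The phase differences $x_p=\theta_p-\theta_n$, $1\le p\le d=n-1$, of \eqref{kuramoto} satisfy
\begin{equation}\label{reduced}
\dot x_p=\omega_p(t)-\omega_n(t)+\frac Kn\sum_{q=1}^n\big(\sin(x_q-x_p)-\sin x_q\big),\qquad x_n=0 .
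\end{equation}
They determine the phases, since $\sum_p\dot\theta_p=\sum_p\omega_p$. For constant frequencies, the linearly stable phase-locked states are the hyperbolic sinks of \eqref{reduced}. Corollary \ref{cor:orders}(a) applies on compact subsets of their basins, for any frequencies and coupling. Near equal frequencies we obtain convergence for all time.

\begin{corollary}\label{cor:kuramoto}
Let $n\ge2$ and $K>0$, and let $\mathcal B$ be the basin of $x=0$ for \eqref{reduced} with equal frequencies. Then $\mathcal B$ is open and has full measure. For every compact $\mathcal K\subset\mathcal B$ there are $\eps_0,c,C>0$ such that the linearization of Theorem \ref{thm:entire} satisfies
\[
\sup_{t\ge0}\ \max_{1\le p<n}\big|y_{p,N}(t)-e^{i(\theta_p(t)-\theta_n(t))}\big|\le Ce^{-cN}
\]
whenever $N\ge C$, $x(0)\in\mathcal K$, and $|\omega_p(t)-\omega_q(t)|\le\eps_0$ for all $p,q,t$.
\end{corollary}

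The statement about $\mathcal B$ is well known; see \cite{Dorfler}. We recall the argument in Section \ref{pf:kuramoto}.

\section{Proofs}\label{sec:proofs}

The linear model is deterministic, but we analyze it through the diffusion
\begin{equation}\label{sde}
dX=g(t,X)\,dt+\sigma\,dW,\qquad\sigma=\sqrt{2\nu},
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$. We write
\[
P^\nu_{s,t}f(y)=\E\big[f(X(t))\mid X(s)=y\big],\qquad f_j(x)=e^{ix_j},\qquad\osc f=\sup_{x,y}|f(x)-f(y)| .
\]
Given a starting time $s$, let $Z(t)=\int_s^te^{-M(t-u)}dW(u)$. Since $dZ=-MZ\,dt+dW$, the process $z=X-\sigma Z$ solves the ordinary differential equation
\begin{equation}\label{pathwise}
\dot z=g(t,z+\sigma Z)+M\sigma Z=g(t,z)+h,\qquad|h|\le2M|\sigma Z| .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We begin with two standard estimates. The second is proved by the coupling method of \cite{ATW}.

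\begin{lemma}\label{lem:prob}
Suppose that $g(t,\cdot)$ is periodic and $M$-Lipschitz on $\R^d$.
\begin{itemize}
\item[(i)] For $b,\tau>0$,
\[
\PP\Big(\sup_{[s,s+\tau]}|Z|\ge b\Big)\le2^{d/2}(1+M\tau)\,e^{-Mb^2/15}.
\]
\item[(ii)] For $t\ge s+1/M$, points $y,y'\in\R^d$ and a Borel set $S\subset\T^d$,
\[
P^\nu_{s,t}1_S(y)\ge e^{-2M|y-y'|^2/\nu}\big(P^\nu_{s,t}1_S(y')\big)^2 .
\]
\item[(iii)] For bounded measurable $f:\T^d\to\C$, we have $\osc P^\nu_{s,t}f\le k(t-s)\osc f$, where
\[
k(\tau)=\big(1-\tfrac12e^{-20dM/\nu}\big)^{\lfloor M\tau\rfloor}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $s=0$. The process $Y(t)=e^{Mt}Z(t)$ is a Gaussian martingale with independent coordinates. At time $(n+1)/M$ they have variance at most $V=e^{2n+2}/(2M)$. Up to that time, $\exp(|Y|^2/4V)$ is a submartingale with mean at most $2^{d/2}$. On $[n/M,(n+1)/M]$, the inequality $|Z|\ge b$ implies $|Y|\ge e^nb$. By Doob's inequality, this occurs with probability at most $2^{d/2}e^{-Mb^2/(2e^2)}$. Sum over $0\le n\le M\tau$ and use $2e^2<15$.

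(ii) Start $X$ at $y$, and put $X'(u)=X(u)+(1-M(u-s))_+(y'-y)$. Then $X'(s)=y'$, $X'(t)=X(t)$, and
\[
dX'=\big(g(u,X')+h'\big)du+\sigma\,dW,
\]
where $h'$ is adapted, vanishes after time $s+1/M$, and satisfies $|h'|\le2M|y-y'|$. Girsanov's theorem gives a density $\mathcal D$ under which $X'$ solves \eqref{sde}, with $\E\mathcal D^2\le e^{2M|y-y'|^2/\nu}$. Thus $P^\nu_{s,t}1_S(y')=\E[\mathcal D1_S(X(t))]$, and the Cauchy--Schwarz inequality gives the claim.

(iii) Any two points of $\T^d$ have lifts with $|y-y'|^2\le\pi^2d$. Put $\kappa=e^{-20dM/\nu}$ and $p=P^\nu_{s,s+1/M}1_S(y')$. By (ii),
\[
p-P^\nu_{s,s+1/M}1_S(y)\le p-\tfrac\kappa2p^2\le1-\tfrac\kappa2 .
\]
So the two transition laws can be coupled to agree with probability at least $\kappa/2$. The oscillation therefore contracts by $1-\kappa/2$ over each time step $1/M$, and it never increases.
\end{proof}

The next lemma compares one damped section with the diffusion, for every initial state. It uses exponential Fourier weights, as in \cite{Foias}. Its hypothesis follows from \eqref{decay} when $a\le\rho$; the weaker form is needed in Section \ref{pf:nonperiodic}.

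\begin{lemma}\label{lem:truncation}
Let $g$ be real and periodic with locally bounded mean. Let $N\ge2$ and $a\ge1/N$, and suppose that
\begin{equation}\label{weakdecay}
\sup_{t\ge0}\sum_{\gamma\in\Z^d}|\gamma|\,|g_\gamma(t)|\,e^{a\min(|\gamma|,N)}\le M,\qquad\nu\ge\frac{10Ma}N .
\end{equation}
For $t>0$, set
\[
\eta=N(2N+1)^{d/2}e^{-aN/2},\qquad\Theta=\min\big\{Mt,\,2e^{20dM/\nu}\big\}.
\]
If $10\eta(1+\Theta)\le1$, then for all $x_0\in\R^d$ and $1\le j\le d$,
\[
\big|v^\nu_{e_j}(t)-P^\nu_{0,t}f_j(x_0)\big|\le10\eta(1+\Theta).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the residual.} Let $u(s)\in\C^{\Lambda_N}$, $0\le s\le t$, solve the adjoint system $-\dot u=(B_N(s)^T-\nu L_N)u$, where $u(t)$ is the unit vector with index $e_j$. Put $U(s,x)=\sum_{\alpha\in\Lambda_N}u_\alpha(s)e^{i\alpha\cdot x}$. Since $u^Tv^\nu$ is constant, $v^\nu_{e_j}(t)=U(0,x_0)$. Moreover, $U(t,\cdot)=f_j$ and
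\[
\partial_sU+g\cdot\nabla U+\nu\Delta U=R:=\sum_{|\beta|>N}\ \sum_{\alpha\in\Lambda_N}i\alpha\cdot g_{\beta-\alpha}\,u_\alpha\,e^{i\beta\cdot x}.
\]
It\^o's formula gives
\begin{equation}\label{duhamel}
U(s)=P^\nu_{s,t}f_j-\int_s^tP^\nu_{s,s'}R(s')\,ds' .
\end{equation}
So the quantity to be estimated is at most $I:=\int_0^t\|R(s)\|_\infty\,ds$, which is finite. The function $k$ of Lemma \ref{lem:prob}(iii) satisfies $M\int_0^tk\le\Theta$. Taking oscillations in \eqref{duhamel} and integrating in $s$, we get
\begin{equation}\label{oscbound}
M\int_0^t\osc U(s)\,ds\le2\Theta(1+I).
\end{equation}

\emph{Step 2: a weighted energy estimate.} Let $\phi(\alpha)=a(|\alpha|-N/2)_+$, and put $q_\alpha=e^{\phi(\alpha)}u_\alpha$ for $\alpha\in\Lambda_N\setminus\{0\}$. The coefficient $u_0$ does not enter the equations for the other coefficients. Hence $q$ solves the closed system
\[
-\dot q=(H-\nu L_N)q,\qquad H_{\beta\alpha}=i\alpha\cdot g_{\beta-\alpha}\,e^{\phi(\beta)-\phi(\alpha)} .
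\]
In the $\ell^2$ norm, $\|q(t)\|=1$, so $q$ never vanishes. Write $\gamma=\beta-\alpha$ and $\psi=\phi(\beta)-\phi(\alpha)$, and note that $|\psi|\le a\min(|\gamma|,N)$. Since $g$ is real,
\[
(H+H^*)_{\beta\alpha}=ig_\gamma\cdot\big(\alpha e^\psi-\beta e^{-\psi}\big)=ig_\gamma\cdot\big((\alpha+\beta)\sinh\psi-\gamma\cosh\psi\big).
\]
This entry has modulus at most $(2aN+1)|\gamma||g_\gamma|e^{|\psi|}$. Put $b=MaN$. Schur's test and \eqref{weakdecay} give $\|H+H^*\|\le3b$.

Let $q^{\rm low}$ be the part of $q$ with $|\alpha|\le N/2$. On the remaining modes, $2\nu|\alpha|^2\ge5b$. Therefore
\[
-\frac d{ds}\|q\|^2\le3b\|q\|^2-5b\big(\|q\|^2-\|q^{\rm low}\|^2\big)=-2b\|q\|^2+5b\|q^{\rm low}\|^2 .
\]
The entries of $q^{\rm low}$ are Fourier coefficients of $U$ with nonzero index. By Parseval's identity, $\|q^{\rm low}\|\le\osc U$, and so $\|q^{\rm low}\|^2\le\|q\|\osc U$. Divide by $2\|q\|$ and integrate over $[0,t]$. Since $b\ge M$, the result and \eqref{oscbound} give
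\begin{equation}\label{qbound}
M\int_0^t\|q\|\,ds\le1+\frac52M\int_0^t\osc U\,ds\le1+5\Theta(1+I).
\end{equation}

\emph{Step 3: closing the estimate.} If $\alpha\in\Lambda_N$ and $|\alpha+\gamma|>N$, then $|\gamma|\ge1$ and $\min(|\gamma|,N)\ge N-|\alpha|$. By \eqref{weakdecay},
\[
\|R\|_\infty\le\sum_{\alpha\ne0}N|u_\alpha|\,Me^{-a(N-|\alpha|)}\le MNe^{-aN/2}\sum_{\alpha\ne0}|q_\alpha|\le M\eta\|q\| .
\]
With \eqref{qbound}, this yields $I\le\eta(1+5\Theta(1+I))$. Since $5\eta\Theta\le1/2$, we conclude that $I\le2\eta(1+5\Theta)\le10\eta(1+\Theta)$.
\end{proof}

It remains to remove the noise. We do not need the expectation $P^\nu_{s,t}f_j$ to be analytic at $\nu=0$. We extrapolate each sample path separately, and show that all but a small fraction of the paths are analytic in a large enough disk.

\begin{lemma}\label{lem:extrapolation}
Let $g$ satisfy Assumption \ref{assump}, and let $x$ be $\delta$-robust on $[s,t]$. For all $\nu>0$, $m\ge1$ and $1\le j\le d$,
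\[
\Big|\sum_{l=1}^mc_lP^{\nu_l}_{s,t}f_j(x(s))-e^{ix_j(t)}\Big|\le3^{1-m}+8^m2^{d/2}\big(1+M(t-s)\big)\exp\Big(-\frac{M\delta^2}{10^3\nu}\Big).
\]
\end{lemma}

\begin{proof}
Let $G$ be the event that $\sup_{[s,t]}|Z|<\delta/(8\sqrt\nu)$. By Lemma \ref{lem:prob}(i),
\begin{equation}\label{badevent}
\PP(G^c)\le2^{d/2}\big(1+M(t-s)\big)e^{-M\delta^2/(10^3\nu)} .
\end{equation}

Fix a path in $G$, and let $\sigma$ in \eqref{pathwise} be a complex parameter, with $z(s)=x(s)$. In a neighborhood of the disk $|\sigma|\le4\sqrt\nu$, we have $|\sigma Z|<\delta/2\le\rho/4$. As long as $|\Im z|<3\rho/4$, both $z$ and $z+\sigma Z$ lie in the strip where $g$ is holomorphic and $M$-Lipschitz. So \eqref{pathwise} holds with $|h|\le M\delta$. Robustness, applied to this $h$ extended by zero, gives $|\Im z|<\rho/2$. By continuation, $z$ exists on $[s,t]$ and obeys this bound throughout.

By holomorphic dependence on parameters, $X^\sigma(t)=z(t)+\sigma Z(t)$ is holomorphic in $\sigma$. It satisfies $|\Im X^\sigma(t)|\le3/4$ and $X^0(t)=x(t)$. An even holomorphic function of $\sigma$ is a holomorphic function of $\sigma^2$. Hence
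\begin{equation}\label{Jdef}
J(\sigma^2/2)=\tfrac12\big(f_j(X^\sigma(t))+f_j(X^{-\sigma}(t))\big)
\end{equation}
defines a function $J(\zeta)$ that is holomorphic near the disk $|\zeta|\le8\nu$, with $|J|\le e^{3/4}<3$ and $J(0)=e^{ix_j(t)}$. Since $0<\nu_l\le2\nu$, Hermite's interpolation formula gives
\[
\Big|J(0)-\sum_{l=1}^mc_lJ(\nu_l)\Big|=\Big|\frac1{2\pi i}\oint_{|\zeta|=8\nu}\ \prod_{l=1}^m\frac{-\nu_l}{\zeta-\nu_l}\,\frac{J(\zeta)}\zeta\,d\zeta\Big|\le3^{1-m}.
\]

For real $\sigma$, the process $X^\sigma$ exists on every path and solves \eqref{sde}. So \eqref{Jdef} defines $J(\nu_l)$ also on $G^c$, and $|J(\nu_l)|\le1$. Since $-W$ is a Brownian motion, $\E J(\nu_l)=P^{\nu_l}_{s,t}f_j(x(s))$. On $G^c$, inequality \eqref{weightsum} gives $|e^{ix_j(t)}-\sum_lc_lJ(\nu_l)|\le8^m$. Take expectations and use \eqref{badevent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
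Put $L=c_0\delta N$, and let $0<t\le T$. Condition \eqref{mainbound} implies $N\ge2$, $\delta N\ge1$ and $10\eta(1+MT)\le1$, where $\eta$ is defined with $a=\delta$. So Lemma \ref{lem:truncation} applies to each $\nu_l\ge\nu$. We have $M\delta^2/(10^3\nu)=4L$ and $\delta N/2\ge4L$. Lemmas \ref{lem:truncation} and \ref{lem:extrapolation}, with \eqref{weightsum}, give
\[
{\rm err}_N(t)\le3^{1-m}+8^m\big(2^{d/2}+5N(2N+1)^{d/2}\big)(1+MT)e^{-4L}.
\]
Finally, $3^{1-m}\le3e^{-L}$, $8^m\le8e^{3L}$, and $2^{d/2}+5N(2N+1)^{d/2}\le3(2N+1)^{1+d/2}$. Hence ${\rm err}_N(t)\le\mathcal E_N(T)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:robust}}\label{pf:robust}

(i) For $u\in\C$ we have $|e^{iu}-1-iu|\le\frac{|u|}2(e^{|u|}-1)$. For $|\xi|\le\rho$, convexity gives $e^{|\alpha||\xi|}-1\le\frac{|\xi|}\rho e^{\rho|\alpha|}$. Thus \eqref{decay} implies
\begin{equation}\label{taylor}
|g(t,x+\xi)-g(t,x)-\partial_xg(t,x)\xi|\le\frac M{2\rho}|\xi|^2,\qquad x\in\R^d,\ \xi\in\C^d,\ |\xi|\le\rho .
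\end{equation}
Let $z$ solve \eqref{forced} from time $0$, and put $\xi=z-x$ and $\kappa=C_0M/|\lambda|\ge1$. Then $\delta=\frac\rho{4\kappa^2}e^{-\lambda_+T}$. Suppose that $|\xi(s)|\le2\kappa\delta e^{\lambda_+s}$ on $[0,t]$, where $t\le T$. Variation of constants and \eqref{taylor} give
\begin{align*}
|\xi(t)|&\le C_0M\int_0^te^{\lambda(t-s)}\Big(\delta+\frac{|\xi(s)|^2}{2\rho}\Big)ds\\
&\le\kappa\delta e^{\lambda_+t}+\frac{2\kappa^3\delta^2}\rho e^{2\lambda_+t}\le\frac32\kappa\delta e^{\lambda_+t}.
\end{align*}
By continuity, this bound holds on all of $[0,T]$. In particular,
\begin{equation}\label{tube}
|\Im z|\le|z-x|\le3\rho/8 .
\end{equation}

(ii) Let $x^*$ be a hyperbolic sink. Lyapunov's equation provides an inner product $\langle\cdot,\cdot\rangle_*$ and constants $0<\mu\le M$, $r>0$ such that
\begin{equation}\label{contraction}
\langle\xi,\partial_xg(x)\xi\rangle_*\le-\mu\|\xi\|_*^2\qquad\text{for }x\in V_{2r},\ \xi\in\R^d .
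\end{equation}
Here $V_{r'}=\{x:\|x-x^*\|_*\le r'\}$, and $r$ is so small that $V_{2r}$ embeds in $\T^d$. The sets $V_{r'}$ with $r'\le2r$ are forward invariant. If a trajectory stays in $V_{2r}$ after time $T_0$, then
\begin{equation}\label{phibound}
\|\Phi(t,s)\|\le Ce^{(M+\mu)T_0}e^{-\mu(t-s)},\qquad0\le s\le t .
\end{equation}
By compactness, $\mathcal K$ meets only finitely many basins, and one $T_0$ serves all initial states in $\mathcal K$. Now apply (i).

(iii) Let $\Gamma(\vartheta)$ be the periodic solution. By Floquet theory, after doubling the period if necessary, there are a real analytic periodic $d\times(d-1)$ matrix $Q(\vartheta)$ and a real matrix $S$ with spectrum in the open left half-plane such that $Q'+QS=\partial_xg(\Gamma)Q$ and $[\Gamma',Q]$ is invertible. Put $\Psi(\vartheta,\xi)=\Gamma(\vartheta)+Q(\vartheta)\xi$. For small $r$, this map is holomorphic on $\{|\Im\vartheta|\le r,\ |\xi|\le r\}$, its derivative has a bounded inverse there, and $|\Im\Psi|<\rho/2$. In the coordinates $z=\Psi(\vartheta,\xi)$, equation \eqref{forced} reads
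\[
\dot\vartheta=1+O(|\xi|^2+\delta),\qquad\dot\xi=S\xi+O(|\xi|^2+\delta).
\]
Suppose that $|\Im\vartheta|+|\xi|\le r'$ at a time $T_0$, with $r'$ and $\delta$ small. As long as the coordinates remain valid,
\[
|\xi(T_0+t)|\le C(r'e^{-\mu t}+\delta),\qquad|\Im\vartheta(T_0+t)|\le C(r'+\delta t),
\]
with constants $C,\mu>0$ independent of $r'$ and $\delta$. Fix $r'$ with $Cr'<r/2$. If $\delta(1+T)$ is small enough, the coordinates remain valid up to time $T$.

By compactness, there is a common time $T_0$ at which all real trajectories from $\mathcal K$ have $|\xi|\le r'/2$. On $[0,T_0]$, Gronwall's inequality gives $|z-x|\le\delta e^{MT_0}$. So for small $\delta$, the forced solution stays in $|\Im z|<\rho/2$ up to time $T_0$ and meets the required condition at that time. \qed

\subsection{Proof of Theorem \ref{thm:entire}}\label{pf:entire}

Constants in this proof depend only on $g^0,M,\rho$ and $\mathcal K$. We use \eqref{contraction} for $g^0$. Steps 1--3 concern the diffusion with any damping $\nu'\in[\nu,2\nu]$, so that $\sigma=\sqrt{2\nu'}$ and $1/\nu'$ is comparable to $N$. They compare escape and return probabilities, in the manner of \cite{FW}.

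\emph{Step 1: escape.} Choose $b>0$ such that $|y|\le b$ implies $\|y\|_*\le r/4$, and $|h|\le3Mb$ implies $\|h\|_*\le\mu r/4$. Require $\eps_0\le Mb$. Start $X$ in $V_r$ at time $s$. While $|\sigma Z|<b$, equation \eqref{pathwise} has the form $\dot z=g^0(z)+h$ with $|h|\le3Mb$. By \eqref{contraction},
\begin{equation}\label{trap}
\|z(t)-x^*\|_*\le e^{-\mu(t-s)}\|z(s)-x^*\|_*+\big(1-e^{-\mu(t-s)}\big)\frac r4 .
\end{equation}
Hence $X$ stays in $V_{2r}$, and $X(t)\in V_r$ when $e^{-\mu(t-s)}\le1/2$. By Lemma \ref{lem:prob}(i), the condition $|\sigma Z|<b$ fails somewhere on $[s,t]$ with probability at most
\begin{equation}\label{escape}
2^{d/2}\big(1+M(t-s)\big)e^{-c_1/\nu'},\qquad c_1=Mb^2/30 .
\end{equation}

\emph{Step 2: return.} Choose $\beta>0$ with $2M\beta^2\le c_1/2$. Since the basin is dense, it contains a finite $\beta$-net of $\T^d$. Choose $\tau\ge\max(1/M,\mu^{-1}\ln2)$ such that the time-$\tau$ flow of $g^0$ maps this net into $V_{r/2}$. Require $\eps_0\tau e^{M\tau}\le b$. By Gronwall's inequality, for large $N$, the diffusion started at a point of the net at any time $s$ lies in $V_r$ at time $s+\tau$ with probability at least $1/2$. Lemma \ref{lem:prob}(ii) then gives
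\begin{equation}\label{return}
P^{\nu'}_{s,s+\tau}1_{V_r}(y)\ge\tfrac14e^{-c_1/(2\nu')}\qquad\text{for all }y\in\T^d,\ s\ge0 .
\end{equation}

Choose $T_0$, and decrease $\eps_0$ once more, so that $x(T_0)\in V_{r/2}$ for all $x_0\in\mathcal K$ and all admissible $\omega$. By \eqref{trap} with $\sigma=0$, the trajectory stays in $V_{r/2}$ afterwards.

Start $X$ at $x_0$ at time $0$, and put $p_k=\PP(X(T_0+k\tau)\notin V_r)$. Since $|X(T_0)-x(T_0)|\le\sigma e^{MT_0}\sup_{[0,T_0]}|W|$, the probability $p_0$ is exponentially small in $N$. The Markov property, \eqref{escape} and \eqref{return} give
\[
p_{k+1}\le\big(1-\tfrac14e^{-c_1/(2\nu')}\big)p_k+Ce^{-c_1/\nu'}.
\]
Consequently, for some $c_2>0$,
\begin{equation}\label{occupation}
\sup_kp_k\le p_0+4Ce^{-c_1/(2\nu')}\le C'e^{-c_2N}.
\end{equation}

\emph{Step 3: reduction to a short window.} For $t\ge T_0+N$, choose $s=T_0+k\tau$ with $N\le t-s<N+\tau$. Start two diffusions at time $s$ from $y\in V_r$ and from $x(s)$, with the same Brownian motion. Outside the event in \eqref{escape}, both stay in the convex set $V_{2r}$. By \eqref{contraction}, their distance at time $t$ is then at most $Ce^{-\mu N}$. Together with \eqref{occupation} and the Markov property, this gives
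\begin{equation}\label{window}
\big|P^{\nu'}_{0,t}f_j(x_0)-P^{\nu'}_{s,t}f_j(x(s))\big|\le Ce^{-c_3N}
\end{equation}
for some $c_3>0$. For $t<T_0+N$, take $s=0$, so that \eqref{window} is trivial. In both cases, $s$ does not depend on $\nu'$, and $t-s\le N+T_0+\tau$.

\emph{Step 4: conclusion.} By \eqref{phibound} and Proposition \ref{prop:robust}(i), the trajectory is $\delta_0$-robust on $[s,t]$ for a fixed $\delta_0>0$. We apply Lemma \ref{lem:extrapolation} on this window.

We also apply Lemma \ref{lem:truncation} on $[0,t]$, with $a=\rho$. The choice of $\nu$ gives $\nu_l\ge10M\rho/N$ and $\Theta\le2e^{\rho N/4}$. For large $N$ and all $t$, therefore,
\[
\big|v^{\nu_l}_{e_j}(t)-P^{\nu_l}_{0,t}f_j(x_0)\big|\le30N(2N+1)^{d/2}e^{-\rho N/4}.
\]
Combining these two estimates with \eqref{window} and \eqref{weightsum}, we find $c,C>0$, independent of $m$ and $t$, such that
\[
{\rm err}_N(t)\le3^{1-m}+C\,8^me^{-4cN}.
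\]
The choice $m=\lceil cN\rceil$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We drive the oscillator by short pulses, so that it records the parity of the number of times it changes basin. We then show that a lifting of low order cannot reproduce this parity. Put
\[
b=300\delta,\qquad u=100b,\qquad\tau=2\ln\frac1b,\qquad k=\Big\lfloor\frac T{2(\tau+1)}\Big\rfloor .
\]
Then $b\le0.003$, $u\le0.3$ and $\tau+1\le2\ln(1/\delta)$. Hence $k\ge1$ and $k\ge T/(8\ln(1/\delta))$. Let $\mathcal I=\{a\in[-\pi,\pi]:|\cos a|\ge u\}$, and let $\sg a$ be the sign of $\cos a$.

Given $a_1,\dots,a_k\in\mathcal I$ and $0<\tau_0\le b/3$, let $\omega=a_l/\tau_0$ on the interval of length $\tau_0$ starting at $(l-1)(\tau+1)$, for $1\le l\le k$. Let $\omega=0$ elsewhere.

\emph{Step 1: these inputs give $\delta$-robust trajectories.} Let
\[
\dot z=\omega-\sin2z+h,\qquad z(0)=0,\qquad|h|\le15\delta=b/20,
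\]
and put $\xi=\tan z$. We use the identity
\begin{equation}\label{tanh}
\tanh(2\Im z)=\frac{2\Im\xi}{1+|\xi|^2}=\frac{2\sin\arg\xi}{|\xi|+|\xi|^{-1}} .
\end{equation}
We show by induction that $|\xi|\le b$ at the start of each pulse and that $|\Im z|<1/2$ throughout.

At the start of the $l$-th pulse, $z$ is within $2b$ of a point $n\pi$. While $|\Im z|<1/2$, we have $|\dot z-\omega|\le3$. So $|\Im z|\le3b$ during the pulse, and at its end
\begin{equation}\label{afterpulse}
|z-n\pi-a_l|\le3b .
\end{equation}
At that time, $|\cos z|\ge u-3b=97b$ and $|\sin z|\le\cosh3b$. Hence $|\xi|\le1/(90b)$, and also $|\tanh(2\Im z)|\le6b$.

Between pulses, $\dot\xi=-2\xi+(1+\xi^2)h$. On the annulus $b\le|\xi|\le1/b$, this gives
\begin{equation}\label{logxi}
\Big|\frac{\dot\xi}\xi+2\Big|\le\frac b{20}\big(|\xi|+|\xi|^{-1}\big)\le\frac1{10}.
\end{equation}
So $\ln|\xi|$ decreases there at rate at least one. Within time $\tau$, the point $\xi$ enters the disk $|\xi|\le b$, and it stays there until the next pulse.

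It remains to bound $\Im z$ between pulses. When $|\xi|\le1/3$, identity \eqref{tanh} gives $|\tanh(2\Im z)|\le3/5$. If $|\xi|>1/3$ at the end of the pulse, then at that time \eqref{tanh} gives
\[
|\sin\arg\xi|\le3b\Big(\frac1{90b}+3\Big)\le\frac1{10}.
\]
By \eqref{logxi}, the argument of $\xi$ changes in the annulus by at most
\[
\frac b{20}\int_b^{1/b}(r+r^{-1})\frac{dr}r\le\frac1{10}.
\]
Thus $|\tanh(2\Im z)|\le|\sin\arg\xi|\le1/5$ until $|\xi|$ reaches $1/3$. Since $3/5<\tanh1$, we have $|\Im z|<1/2$ in all cases. This completes the induction.

\emph{Step 2: reduction to polynomial approximation.} Take $h=0$. By \eqref{afterpulse}, the $l$-th pulse multiplies the sign of $\cos\theta$ by $\sg a_l$. This sign is constant between pulses. Also $|\tan\theta(T/2)|\le b$, so $|\tan\theta(T)|\le be^{-T}\le\eps$. Therefore
\[
\Big|e^{i\theta(T)}-\prod_{l=1}^k\sg a_l\Big|\le\eps .
\]
As $\tau_0\to0$, the propagator of \eqref{lifting} across the $l$-th pulse tends to $e^{ia_lD}$. The propagators between pulses do not depend on $a_1,\dots,a_k$. So $\Re y(T)$ tends to a real trigonometric polynomial $Y(a_1,\dots,a_k)$, of degree at most $N$ in each variable, and
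\begin{equation}\label{parity}
1-2\eps\le Y(a_1,\dots,a_k)\prod_{l=1}^k\sg a_l\le1+2\eps\qquad\text{on }\mathcal I^k .
\end{equation}

\emph{Step 3: one variable.} Let $E\le1$ be the distance in $C(\mathcal I)$ from $\sg$ to the real trigonometric polynomials of degree at most $N$. Sharp asymptotics for $E$ are known \cite{Eremenko}, but an elementary bound suffices. By symmetrization, there is a best approximant $p(\cos a)$, where $p$ is an odd polynomial of degree at most $N$. Write $1-p(w)^2=Q(w^2)$. Then $\deg Q\le N$, $Q(0)=1$, and $|Q|\le3E$ on $[u^2,1]$. Chebyshev's bound for the growth of a polynomial outside an interval gives
\begin{equation}\label{signbound}
1\le3E\Big(\frac{1+u}{1-u}\Big)^N\le3Ee^{3uN}.
\end{equation}

\emph{Step 4: accumulation over the pulses.} We use products of dual measures; compare the direct product arguments for approximate degree in \cite{Sherstov}. By the Hahn--Banach theorem, there is a real measure $\pi_0$ on $\mathcal I$ of total variation one that annihilates the trigonometric polynomials of degree at most $N$ and satisfies $\int\sg\,d\pi_0=E$. The measures
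\[
\pi_\pm=|\pi_0|\pm\sg\cdot\,\pi_0
\]
are nonnegative and have mass $1\pm E$. The signed measures $\sg\cdot\,\pi_+$ and $\sg\cdot\,\pi_-$ differ by $2\pi_0$, so they have the same Fourier coefficients up to order $N$. Hence $Y\prod_l\sg a_l$ has the same integral against $\pi_+^{\otimes k}$ and $\pi_-^{\otimes k}$. By \eqref{parity},
\[
(1-2\eps)(1+E)^k\le(1+2\eps)(1-E)^k .
\]
It follows that $E<1$ and $kE\le k\operatorname{artanh}E\le\operatorname{artanh}(2\eps)\le3\eps$. With \eqref{signbound}, we obtain
\[
e^{3uN}\ge\frac k{9\eps}\ge\frac T{72\,\eps\ln(1/\delta)} .
\]
Since $3u\le10^5\delta$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:nonperiodic}}\label{pf:nonperiodic}

We use the following construction \cite[Theorem 1.4.2]{Hormander}. Let a compact set lie in an open set of $\R^d$, and let $d_1\ge d_2\ge\cdots>0$ have sum less than the distance from the compact set to the complement of the open set. Then there is a smooth function, equal to one near the compact set and supported in the open set, whose derivatives of order $k$ are bounded by $C^k/(d_1\cdots d_k)$.

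Take $d_k$ to be a small multiple of $1/(k\ln^2(k+2))$. This gives a cutoff $\chi$ that equals one where $\dist(x,\mathcal X)\le r/4$ and is supported where $\dist(x,\mathcal X)<r/2$. Leibniz's rule and Cauchy's estimates for $F$ give
\[
|\partial_{x_j}^kg|\le C^{k+1}\big(k\ln^2(k+2)\big)^k,\qquad k\ge1 .
\]
Integrating by parts, we get $|g_\gamma|\le C(C'k\ln^2(k+2)/|\gamma|)^k$ for $\gamma\ne0$, with $C'\ge1$. Choose $k=\lfloor|\gamma|/(eC'\ln^2(|\gamma|+2))\rfloor$, and use the boundedness of $g$ when $k=0$. For some $c_4>0$, this yields
\[
\sup_t|g_\gamma(t)|\le C\exp\Big(-\frac{2c_4|\gamma|}{\ln^2(|\gamma|+2)}\Big).
\]
The function $w/\ln^2(w+2)$ is increasing for $w\ge0$, so
\[
\frac{\min(|\gamma|,N)}{\ln^2(N+2)}\le\frac{|\gamma|}{\ln^2(|\gamma|+2)} .
\]
Hence the first condition in \eqref{weakdecay} holds for all $a\le c_4/\ln^2(N+2)$, with one constant $M$ independent of $N$.

Put $\rho=r/4$. Enlarge $M$ so that $M\ge\mu$ and so that, on the complex balls of radius $\rho$ centered in $\mathcal X$, the field $F$ is $M$-Lipschitz and satisfies \eqref{taylor}. The proof of Proposition \ref{prop:robust}(i) uses the field only on the balls $|z-x(t)|\le\rho$. By \eqref{tube}, the solutions of $\dot z=F(t,z)+h$ with $z(0)=x(0)$ satisfy $|z-x|<\rho/2$ whenever $|h|\le M\delta_0$, where $\delta_0=\rho\mu^2/(2C_0M)^2$.

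The proof of Lemma \ref{lem:extrapolation} now applies for every $\delta\le\delta_0$, with $F$ in place of $g$ and $|z-x|$ in place of $|\Im z|$. Indeed, on the event $G$, the paths $X^\sigma$ stay within $3\rho/4$ of $x$. For real $\sigma$, they are real and lie where $F=g$, so they coincide with the solutions of \eqref{sde}. On $G^c$ we use only the real solutions of \eqref{sde}.

Set $\delta_1=\min(\delta_0,c_4)$. The proof of Theorem \ref{thm:main} then applies with $a=\delta=\delta_1/\ln^2(N+2)$, and bounds the error by $\mathcal E_N(T)$ whenever $\mathcal E_N(T)\le1$. Finally, $\mathcal E_N(T)\le C(1+T)e^{-cN/\ln^2(N+2)}$ with $c=c_0\delta_1/2$ and $C$ large enough. \qed

\subsection{Proof of Corollary \ref{cor:kuramoto}}\label{pf:kuramoto}

With equal frequencies, the Jacobian of \eqref{reduced} at $0$ is $-K$ times the identity. So $0$ is a hyperbolic sink, and $\mathcal B$ is open.

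In a rotating frame, \eqref{kuramoto} is the gradient ascent of $\frac{Kn}2|S|^2$, where $S=\frac1n\sum_qe^{i\theta_q}$. The set where $S=0$ has measure zero. Outside it, $|S|$ is positive and nondecreasing along trajectories. At an equilibrium with $S\ne0$, every phase equals $\arg S$ or $\arg S+\pi$. These give finitely many equilibria of \eqref{reduced}, and every trajectory with $S\ne0$ converges to one of them.

If some $\theta_p$ equals $\arg S+\pi$, then $\partial^2_{\theta_p}|S|^2>0$, so the linearization has a positive eigenvalue. By the center-stable manifold theorem, such an equilibrium attracts a set of measure zero. Thus $\mathcal B$ has full measure, and in particular it is dense. Theorem \ref{thm:entire} applies with the input $(\omega_p-\omega_n)_{p<n}$. \qed

\section{Conclusion}

Diagonal damping and a fixed linear output turn the Fourier lifting of a real analytic system into a long-time approximation. The truncation order is governed by the robustness of the trajectory, and no weak nonlinearity is required. The order is logarithmic in the horizon on compact subsets of the basins of hyperbolic sinks, and it is independent of the horizon when one such basin is dense. For the forced two-oscillator model, in the range of Corollary \ref{cor:sharp}, the order $\delta^{-1}\ln(T/\eps)$ is both sufficient and necessary.

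Three questions remain open here. We do not know whether a single section with a different damping profile can replace the $m$ sections. We do not know whether the nearly linear order for periodic orbits can be reduced to a logarithmic one. It also remains to identify the networks for which the exponential growth of the model size with $d$ can be avoided.

\end{document}
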